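# Necklaces Are the Only Obstruction: Downstream Universality of Deterministic Encodings on Series-Parallel Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Positional and structural encodings (PSEs) are computed from the bare graph, without its node features. Franks et al. (2025) showed that, for this reason, no deterministic PSE makes message passing universal on all labeled graphs. This paper asks on which graphs that obstruction occurs, and answers the question for minor-closed classes of series-parallel graphs. Such a class admits a downstream universal deterministic PSE if and only if it omits two explicit graphs, on 12 and 15 nodes. Whenever any PSE works, the standard random walk structural encoding (RWSE) works, and so does a single coordinate of the heat kernel encoding. More generally, color refinement with RWSE determines the isomorphism type and the node orbits of every labeled series-parallel graph that contains no *necklace*, a closed chain of cycles. If induced cycles have length at most $r$, walks of length $2r-2$ suffice, and this is optimal. Among outerplanar graphs, length $r$ suffices.

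## 1 Introduction

Message-passing neural networks (MPNNs) distinguish no more graphs than color refinement (Morris et al., 2019; Xu et al., 2019). A popular remedy is to append a PSE to the node features. Because a PSE ignores the features, one encoder can serve many datasets. This motivates pre-trained encoders such as GPSE (Cantürk et al., 2024) and their proposed use in graph foundation models.

Franks et al. (2025) identified a cost of this design. They exhibit a vertex-transitive graph with two non-isomorphic labelings that color refinement cannot separate. A deterministic PSE is constant on that graph, so it cannot help. Their example is 4-regular, and hence has treewidth at least four. Their real-world benchmarks consist of molecules, which they observe to be close to trees.

This suggests two questions. *On which tree-like graphs can a feature-blind encoding make message passing universal? Where one can, is a learned encoder more expressive than the classical encodings it is trained to predict?* We study both for series-parallel graphs. These include the outerplanar graphs, and thus most pharmaceutical molecules (Bause et al., 2025), as well as many bridged ring systems.

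**Our Contributions.** We:

- Prove that RWSE makes message passing universal, at graph and node level and for arbitrary node features, on necklace-free series-parallel graphs (Section 4.1).
- Characterize by two forbidden minors the minor-closed classes of series-parallel graphs on which some deterministic PSE is downstream universal. RWSE succeeds on all of them (Section 4.2).
- Determine the required walk length exactly, and up to one step for outerplanar graphs (Section 5).

## 2 Related Work

**Complete models for restricted classes.** The 2-dimensional Weisfeiler-Leman algorithm (2-WL), which colors pairs of nodes, identifies graphs of treewidth two (Kiefer and Neuen, 2022). By a recent preprint, it also identifies planar graphs (García et al., 2026). Dimitrov et al. (2023) design a complete architecture for planar graphs. Bause et al. (2025) transform outerplanar graphs so that color refinement becomes complete on them.

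The closest result is due to Coste et al. (2026). They show that color refinement distinguishes connected *rooted* outerplanar graphs, so one run per choice of root distinguishes outerplanar graphs. They also show that a rooted run need not compute orbits, or separate an outerplanar graph from a series-parallel one. Our result uses one run on the unmodified graph with a standard encoding. It covers a larger class, computes orbits, and allows the second graph to be arbitrary.

**Expressivity of walk encodings.** RWSE is due to Dwivedi et al. (2022). Bao et al. (2025) show that it is bounded by 2-WL and that, at node level, it is incomparable with color refinement. Barceló et al. (2021) analyze MPNNs with rooted homomorphism counts, which include closed-walk counts. Arvind et al. (2024) relate walk counts to spectral invariants.

**Equitable partitions.** Trees and cycles are compact (Tinhofer, 1986), and every equitable partition of a compact graph is an orbit partition (Godsil, 1997; see also Arvind et al., 2017). We obtain the same conclusion on a much larger class, for partitions whose cells have constant return probabilities. The proof builds on two classical tools, series-parallel reduction (Duffin, 1965) and walk generating functions (Godsil, 1993).

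## 3 Notations and Background

Graphs are finite and simple. A labeled graph $(G,\ell)$ carries an arbitrary feature $\ell(v)$ at each node. We write $\mathbf A$, $\mathbf D$ and $\mathbf L=\mathbf D-\mathbf A$ for the adjacency, degree and Laplacian matrices.

A graph is *series-parallel* if it has no $K_4$ minor, and *outerplanar* if it also has no $K_{2,3}$ minor. It has *ring size at most $r$* if no induced cycle is longer than $r$. We always take $r\ge3$.

**Color refinement (CR).** CR repeatedly replaces each node's color by the pair consisting of that color and the multiset of neighboring colors. The stable coloring is *equitable*: nodes of equal color have equally many neighbors of each color. It is the coarsest equitable refinement of the input coloring. CR *distinguishes* two labeled graphs if, when it is run on their disjoint union, some stable color occurs with different frequencies in the two.

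**PSEs.** A *deterministic PSE* $f$ assigns a value $f(G)(v)$ to each node of each unlabeled graph, invariantly under isomorphisms. We use two examples:

$$\mathrm{RWSE}_{\le K}(v)=\big((\mathbf D^{-1}\mathbf A)^k_{vv}\big)_{k=1}^{K},\qquad \mathrm{HKdiagSE}_k(v)=\sum_{\lambda\neq0}e^{-k\lambda}E_\lambda(v,v).$$

Here $E_\lambda$ projects onto the $\lambda$-eigenspace of $\mathbf L$. The RWSE of an isolated node is zero.

**Downstream universality.** Following Franks et al. (2025), we call $f$ *downstream universal* on a class $\mathcal C$ if CR distinguishes any two non-isomorphic labeled graphs with underlying graphs in $\mathcal C$, once $f$ is appended to their features. On any finite set of such inputs, a sufficiently large GIN can then represent every invariant function (Xu et al., 2019).

## 4 The Downstream Expressivity of Deterministic PSEs

A *necklace* consists of $k\ge3$ cyclically ordered nodes, its *corners*, and two paths between each pair of consecutive corners. All paths are internally disjoint. Each path has at least one inner node, and at least two if $k=3$.

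Let $N_3$ and $N_4$ be the smallest necklaces with three and four corners. They have 15 and 12 nodes, and both are series-parallel. Contracting edges shows that every necklace has one of them as a minor.

A graph is *necklace-free* if no subgraph is a necklace. Outerplanar graphs are necklace-free, because every necklace has a $K_{2,3}$ minor. So is every graph in which each block has at most two nodes of degree four or more.

### 4.1 RWSE Is Downstream Universal in the Absence of Necklaces

**Theorem 1.** *Let $G$ be a necklace-free series-parallel graph and $H$ any graph, both of ring size at most $r$, with arbitrary features $\ell$ and $\ell'$. Append to the features either $\mathrm{RWSE}_{\le K}$ with $K\ge 2r-2$, or $\mathrm{HKdiagSE}_k$ for a single integer $k\ge1$. If CR does not distinguish the resulting graphs, then $(G,\ell)\cong(H,\ell')$. Moreover, for any $x\in V(G)$ and $y\in V(H)$ of the same stable color, some isomorphism maps $x$ to $y$.*

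*If both graphs are outerplanar, $K\ge r$ suffices.*

Taking $(H,\ell')=(G,\ell)$ shows that the stable colors are exactly the orbits of the labeled graph. Taking $K=2n$ for graphs on $n$ nodes removes the condition on ring size, so $(G,\ell)$ is then identified among all labeled graphs.

We prove the theorem in Appendix A by running a series-parallel reduction on whole color classes. CR can follow series reductions. It cannot follow parallel reductions, because it does not see whether two connections leaving a node have the same endpoint. We recover that information from return probabilities. The only situation in which this fails is a cycle of evenly split connections, and such a cycle yields a necklace.

### 4.2 No Deterministic PSE Does Better

**Theorem 2.** *For a minor-closed class $\mathcal C$ of series-parallel graphs, the following are equivalent.*

1. *Some deterministic PSE is downstream universal on $\mathcal C$.*
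2. *Each of $\mathrm{RWSE}_{\le 2n}$ and $\mathrm{HKdiagSE}_1$ is downstream universal on $\mathcal C$.*
3. *$\mathcal C$ contains neither $N_3$ nor $N_4$.*

*Proof.* Under (3), every member of $\mathcal C$ is necklace-free, so Theorem 1 gives (2). Clearly (2) implies (1).

For (1) ⇒ (3), we apply the argument of Franks et al. (2025, Theorem 2) to new graphs. Each of $N_3$ and $N_4$ has two orbits, the corners and the inner nodes. Every deterministic PSE is constant on these orbits. Color the corners black, and call the cycle formed by two parallel paths a *bead*.

In $N_4$, the first labeling gives every bead one red and one blue inner node. The second gives the beads alternately two red and two blue inner nodes.

In $N_3$, give every path one red and one blue inner node, and regard it as directed from red to blue. The first labeling directs all six paths clockwise. The second directs the two paths of each bead oppositely.

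In each graph the beads are the shortest cycles, so its two labelings are not isomorphic. In all four labelings, every corner has two red and two blue neighbors. An inner node of $N_4$ has two black neighbors. An inner node of $N_3$ has one black neighbor and one of the opposite color. Thus the two labelings of each graph together form an equitable coloring with equal color frequencies. The PSE is constant on its classes, so CR does not distinguish them. ∎

**Practical implications.** With the common choice $K=20$, an MPNN with RWSE is universal on outerplanar graphs of ring size at most 20. It is also universal on necklace-free series-parallel graphs of ring size at most 11. On such inputs, no encoder separates more node-labeled graphs than RWSE does. This supports the empirical conclusion of Franks et al. (2025) that the advantage of GPSE comes from generalization.

## 5 Influence of Walk Length

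The walk lengths in Theorem 1 do not depend on the number of nodes. The next theorem, proved in Appendix B, shows that the general bound is exact and the outerplanar bound is within one step of optimal.

**Theorem 3.** *Let $r\ge4$. Then $\mathrm{RWSE}_{\le 2r-3}$ is not downstream universal on necklace-free series-parallel graphs of ring size at most $r$, and $\mathrm{RWSE}_{\le r-2}$ is not downstream universal on outerplanar graphs of ring size at most $r$. Both failures occur with constant features.*

## 6 Discussion and Conclusion

Among series-parallel graphs, a feature-blind encoding is forced to fail only in the presence of a necklace. Without one, a classical encoding already attains full expressivity.

These results assume exact encodings, which a trained encoder only approximates. They also concern node features. Edge features can be moved to subdivision nodes, with the PSE computed afterwards, provided the subdivided graph is necklace-free. This always holds at maximum degree three.

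Theorem 2 characterizes classes, and we do not claim that every graph containing a necklace is a counterexample. We leave open whether its first two conditions are equivalent for all minor-closed classes.

## References

- V. Arvind, J. Köbler, G. Rattan, O. Verbitsky. Graph isomorphism, color refinement, and compactness. *Computational Complexity*, 2017.
- V. Arvind, F. Fuhlbrück, J. Köbler, O. Verbitsky. On a hierarchy of spectral invariants for graphs. *STACS*, 2024.
- L. Bao, E. Jin, M. Bronstein, İ. İ. Ceylan, M. Lanzinger. Homomorphism counts as structural encodings for graph learning. *ICLR*, 2025.
- P. Barceló, F. Geerts, J. Reutter, M. Ryschkov. Graph neural networks with local graph parameters. *NeurIPS*, 2021.
- F. Bause et al. Maximally expressive GNNs for outerplanar graphs. *TMLR*, 2025.
- S. Cantürk, R. Liu, et al. Graph positional and structural encoder. *ICML*, 2024.
- L. Coste, M. Csikós, L. Viennot. Color refinement distinguishes connected rooted outerplanar graphs. arXiv:2611.18391, 2026.
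- R. Dimitrov, Z. Zhao, R. Abboud, İ. İ. Ceylan. PlanE: Representation learning over planar graphs. *NeurIPS*, 2023.
- R. J. Duffin. Topology of series-parallel networks. *J. Math. Anal. Appl.*, 1965.
- V. P. Dwivedi et al. Graph neural networks with learnable structural and positional representations. *ICLR*, 2022.
- B. J. Franks, M. Eliasof, S. Cantürk, G. Wolf, C.-B. Schönlieb, S. Fellenz, M. Kloft. Towards graph foundation models: A study on the generalization of positional and structural encodings. *TMLR*, 2025.
- A. García, P. Montealegre, M. Ríos-Wilson, J. Valenzuela. The Weisfeiler–Leman dimension of planar graphs is two. arXiv:2612.02788, 2026.
- C. D. Godsil. *Algebraic Combinatorics*. Chapman & Hall, 1993.
- C. D. Godsil. Compact graphs and equitable partitions. *Linear Algebra Appl.*, 1997.
- S. Kiefer, D. Neuen. The power of the Weisfeiler–Leman algorithm to decompose graphs. *SIAM J. Discrete Math.*, 2022.
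- C. Morris et al. Weisfeiler and Leman go neural. *AAAI*, 2019.
- G. Tinhofer. Graph isomorphism and theorems of Birkhoff type. *Computing*, 1986.
- K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

## Appendix A: Proof of Theorem 1

Let $X=G\sqcup H$, and let $\chi$ be the stable coloring obtained from the augmented features. Every color occurs equally often in $G$ and $H$. All isomorphisms below preserve $\chi$.

It suffices to show that any two nodes of equal color are related by an isomorphism between their components. Indeed, two components are then either isomorphic or have no color in common. Equal color frequencies therefore force $G$ and $H$ to have equally many components of each kind.

### A.1 Encodings as Power Series

We work over $\mathbb R[[t]]$. The *order* of a nonzero series is its lowest exponent. The series is *positive* if the coefficient of that exponent is positive. Leading terms never cancel in a sum of positive series. Put

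$$M=\operatorname{diag}(m_v)-t\mathbf A,\qquad g=M^{-1}.$$

For RWSE, take $m_v=\max(\deg v,1)$. The coefficient of $t^k$ in $m_v\,g(v,v)$ is then the $k$-step return probability at $v$.

For the heat kernel, take $m_v=1+t\deg v$, so that $M=I+t\mathbf L$. All $\lambda$ and $E_\lambda(v,v)$ are algebraic. By the Lindemann–Weierstrass theorem, exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers. Hence $\mathrm{HKdiagSE}_k(v)$ determines $E_\lambda(v,v)$ for all $\lambda\ne0$. Since $\sum_\lambda E_\lambda(v,v)=1$, it determines $g(v,v)$. In this case set $K=2r-2$.

In all cases $K\ge r$, the series $m_v$ depends only on $\chi(v)$, and

$$g(v,v)\bmod t^{K+1}\ \text{ depends only on }\chi(v).\tag{1}$$

We also use the walk expansion. Suppose each $\mu_v$ has positive constant term, and each entry of $W$ is zero or positive of order at least one. Then

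$$(\operatorname{diag}(\mu)-W)^{-1}(x,y)=\sum_{x=v_0,\dots,v_j=y}\frac{W(v_0,v_1)\cdots W(v_{j-1},v_j)}{\mu_{v_0}\cdots\mu_{v_j}}.\tag{2}$$

In particular, $g(x,y)$ has order $\operatorname{dist}(x,y)$, and it vanishes across components.

**Lemma 1.** *Let $P$ be a connected induced subgraph whose outgoing edges are divided into two nonempty sets, ending in $u$ and in $v$ respectively. We allow $u=v$. Let $p_1,p_2\in\{0,1\}^P$ indicate the ends of these edges in $P$, and let $d-2$ be the distance in $P$ between their supports. Then $g(u,v)\bmod t^{K+1-d}$ is determined by $\chi(u)$, $\chi(v)$ and the isomorphism class of $(P,p_1,p_2)$.*

*Proof.* Let $Q=(M_{PP})^{-1}$, $\alpha=tQp_1$ and $\beta=tQp_2$. For $x\in P$, block inversion gives

$$g(x,x)=Q(x,x)+\alpha_x^2\,g(u,u)+\beta_x^2\,g(v,v)+2\alpha_x\beta_x\,g(u,v).\tag{3}$$

Choose $x$ on a shortest path between the supports. By (2), $\alpha_x\beta_x$ has order $d$. Now apply (1) to $x$, $u$ and $v$. ∎

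### A.2 Reduced Graphs

Let $S$ be a union of color classes. A *piece* is a component $P$ of $X-S$, and its *attachments* are its neighbors in $S$. Let $\hat P$ consist of $P$, its attachments, and the edges from $P$ to them. The *type* of $P$ at an attachment $u$ is the isomorphism class of $\hat P$ rooted at $u$. We call $S$ *tidy* if:

- **(T1)** Every piece has at most two attachments.
- **(T2)** The multiset of types of pieces at $u\in S$ depends only on $\chi(u)$.
- **(T3)** If $x\in P$ and $y\in P'$ have equal color, some isomorphism $\hat P\to\hat P'$ maps $x$ to $y$.

The set $V(X)$ is tidy. Our goal is to show that $\emptyset$ is tidy. From now on, fix a nonempty tidy set $S$.

A *strand* is a piece with two attachments. It is *thin* if both attachments have the same single neighbor in it. A strand that is not thin contains a path between its attachments with at least two inner nodes.

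A *link* is a strand or an edge of $X[S]$. The type of an edge $uv$ at $u$ is $(\chi(u),\chi(v))$. By (T2) and equitability, the multiset of link types at $u$ depends only on $\chi(u)$.

The *reduced graph* $X_S$ is the simple graph on $S$ in which two nodes are adjacent if a link joins them. It is a minor of $X$. The links joining two adjacent nodes form a *bundle*. The *profile* of a bundle at one of its ends is the multiset of its link types there. It determines the profile at the other end.

Give an edge the weight $w_e=t$. Give a strand the weight $w_e=t^2p_1^\top Qp_2$, in the notation of Lemma 1. Weights are positive and depend only on types. The order $|e|$ of $w_e$, called the *length* of $e$, is the length of a shortest path through $e$.

The Schur complement of $M$ onto $S$ is $M_S=\operatorname{diag}(\mu)-W$, where $W(u,v)$ is the total weight of the bundle joining $u$ and $v$. By (T2), $\mu_u$ depends only on $\chi(u)$, and its constant term is positive. The inverse of $M_S$ is the restriction of $g$ to $S$.

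For a link $e$ at $u$, let $v_e$ denote its other end. We record three facts.

- **(F1)** For a strand $e$, its type determines $g(u,v_e)\bmod t^{K+1-|e|}$, and hence $w_e\,g(u,v_e)\bmod t^{K+1}$.
- **(F2)** For $y\in S$, we have $\mu_u g(u,y)-\sum_{e\text{ at }u}w_e\,g(v_e,y)=\delta_{uy}$.
- **(F3)** If $e$ is a shortest link in a bundle and $h$ is another link in it, then $|e|+|h|\le r$. Along an induced cycle of $X_S$, the orders of the bundle weights sum to at most $r$.

(F1) is Lemma 1, and (F2) is $M_Sg=I$. For (F3), take shortest paths through $e$ and $h$, or through a shortest link of each bundle of the cycle. An edge is the unique shortest link of its bundle, so in both cases the paths form an induced cycle of $X$.

### A.3 Removing a Color Class

A color class $U\subseteq S$ is *removable* if:

- **(R1)** Every $u\in U$ has at most two bundles, and the multiset of their profiles is the same for all $u\in U$.
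- **(R2)** If these are two distinct profiles, they share no strand type. As an exception, they may share thin types when $X_S[U]$ is a disjoint union of triangles.

**Lemma 2.** *Suppose every node of a class $U$ has exactly two neighbors in $X_S$, both in $U$. Suppose also that the unordered pair of bundle weights $\{W_1,W_2\}$, taken modulo $t^r$, is the same at all nodes of $U$. Then all cycles of $X_S[U]$ have equally many nodes.*

*Proof.* Let $u$ lie on a cycle $Z$, and expand $g(u,u)$ by (2) in $X_S$. The walks of winding number zero correspond to closed walks in an infinite path whose weights alternate between $W_1$ and $W_2$ modulo $t^r$. Every nontrivial closed walk has at least two steps. So, modulo $t^{r+1}$, their contribution is independent of $u$ and $Z$.

The remaining walks contribute a positive series of order $|Z|(\operatorname{ord}W_1+\operatorname{ord}W_2)/2$. This is at most $r$ by (F3). By (1), it is the same for all $Z$. ∎

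**Lemma 3.** *If $U$ is removable, then $S\setminus U$ is tidy.*

*Proof.* By (R1) and Lemma 2, the components $Z$ of $X_S[U]$ are all single nodes, all single edges, or all cycles of one length. Each $Z$, together with the old pieces attached to it, forms a new piece $P_Z$. All other pieces are unchanged. At most two bundles leave $Z$, which gives (T1).

*Claim.* Let $u\in Z$ and $u'\in Z'$. If they have bundles, choose one at each, with equal profiles. Then some isomorphism $\hat P_Z\to\hat P_{Z'}$ maps $u$ to $u'$ and the first bundle to the second. It can be chosen to extend any one isomorphism $(\hat P,u)\to(\hat P',u')$ between strands of the chosen bundles, or between pieces with one attachment.

To prove the claim, move along $Z$ and $Z'$ starting from the chosen bundles. By (R1), this gives a bijection $Z\to Z'$ and a profile-preserving matching of all incident bundles. Match the links of corresponding bundles by type, and do the same for the pieces with one attachment. Gluing these maps gives an isomorphism $P_Z\to P_{Z'}$.

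This map extends to the attachments, unless two leaving bundles have a common end for just one of $Z$ and $Z'$. Suppose they have a common end $b$ for $Z$, and ends $b',b''$ for $Z'$. Then $Z\cup\{b\}$ is a triangle of $X_S$. By (F3), Lemma 1 applies to $P_Z$ and $P_{Z'}$ with $d\le r\le K$. So $g(b',b'')$ has the same nonzero constant term as $g(b,b)$, and $b'=b''$. This proves the claim.

*Proof of (T3).* For $x,y\in U$, use the claim. Otherwise, take an isomorphism $\varphi:\hat P\to\hat P'$ of old pieces with $\varphi(x)=y$. If $P$ has no attachment in $U$, there is nothing to prove. If $P$ has one attachment and it lies in $U$, the claim extends $\varphi$.

Now let $P$ be a strand with an attachment $u\in U$. By (R2), the bundles of $P$ at $u$ and of $P'$ at $\varphi(u)$ have equal profiles, and the claim applies. The only exception is a thin strand in a triangle. Two distinct profiles cannot alternate around a triangle, so there each bundle shows one profile at one end and the other profile at the other end. Composing $\varphi$, if necessary, with the swap of the attachments of $P'$ makes the profiles agree and fixes $y$.

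*Proof of (T2).* Let $a\in S\setminus U$. The type of an old piece shows whether it is attached to $U$, so the unchanged pieces satisfy (T2). By the claim, the profile of a bundle from $Z$ to $a$ determines the type of $P_Z$ at $a$, and also the number of bundles from $Z$ to $a$. It therefore suffices to determine from $\chi(a)$ the number of bundles of each profile between $a$ and $U$.

The multiset of types of links from $a$ to $U$ is determined by $\chi(a)$, and at most two profiles are possible. If there are two, then by (R2) one contains a strand type absent from the other. That type determines one count. The total number of links determines the remaining count. ∎

### A.4 Finding a Removable Class

The next lemma is what detects parallel links.

**Lemma 4.** *Let the links at $u$ be $\mathcal A\sqcup\mathcal B$, where $\mathcal B$ is a bundle and $\mathcal A$ is a bundle or is empty. Assume that one of the two contains no edge. Let $\chi(u')=\chi(u)$, and let $e\mapsto e'$ be a type-preserving bijection between the links at $u$ and at $u'$. If the links of $\mathcal A'$ have a common other end, then so do those of $\mathcal B'$.*

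*Proof.* Let $a,b$ be the other ends of $\mathcal A,\mathcal B$, and let $W_{\mathcal A}$ be the weight of $\mathcal A$. Terms involving $a$ are omitted if $\mathcal A$ is empty. We have

$$\sum_{e\in\mathcal B}w_e\mathbf 1_{v_e}=\mu_u\mathbf 1_u-W_{\mathcal A}\mathbf 1_a-M_S\mathbf 1_u.$$

Evaluating the quadratic form $g$ on both sides gives

$$\sum_{e,h\in\mathcal B}w_ew_h\,g(v_e,v_h)=\mu_u^2g(u,u)-2\mu_uW_{\mathcal A}\,g(u,a)+W_{\mathcal A}^2\,g(a,a)-\mu_u.\tag{4}$$

By (F2),

$$W_{\mathcal A}\,g(u,a)=\sum_{e\in\mathcal A}w_e\,g(u,v_e)=\mu_ug(u,u)-1-\sum_{e\in\mathcal B}w_e\,g(u,v_e).$$

The same identities hold at $u'$. One of the last two sums involves only strands. So by (F1) and (1), the right side of (4) is the same at $u$ and $u'$ modulo $t^{K+1}$. Hence

$$\sum_{e,h\in\mathcal B}w_ew_h\big(g(b,b)-g(v_{e'},v_{h'})\big)\equiv0\pmod{t^{K+1}}.$$

Terms with $v_{e'}=v_{h'}$ vanish modulo $t^{K+1}$. Every other term is positive of order $|e|+|h|$. If the ends are not all equal, choose $e$ shortest in $\mathcal B$ and $h$ with $v_{h'}\neq v_{e'}$. Then $|e|+|h|\le r\le K$ by (F3), a contradiction. ∎

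Taking $\mathcal A=\emptyset$ shows that *a class is removable as soon as one of its nodes has at most one bundle*.

Call a class $U$ *balanced* if all of the following hold:

- Every node of $U$ has exactly two bundles.
- All these bundles lead to a single class $U^*$.
- All their links have length less than $r$.
- The two bundles at each node have equal weight modulo $t^r$.

**Lemma 5.** *Let $K\ge2r-2$. If some $u\in U$ has at most two bundles, then $U$ is removable or balanced.*

*Proof.* We may assume that every node of $U$ has at least two bundles. Let $\mathcal A,\mathcal B$ be the bundles at $u$. For any $u'\in U$, define $\mathcal A',\mathcal B'$ as in Lemma 4.

By (F3), a link of length at least $r$ is alone in its bundle. If $\mathcal A$ consists of such a link, Lemma 4 shows that $\mathcal A'$ and $\mathcal B'$ are the bundles at $u'$. This gives (R1). If $\mathcal B$ contains a link of the same type, the two profiles are equal, so (R2) holds as well.

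We may therefore assume that all links at $u$ have length at most $r-1$. By (F1), the type of a strand $e$ at a node $u'\in U$ now determines $g(u',v_e)\bmod t^r$.

Let $s$ be the least length of a link at $u$, and write $[t^s]$ for the coefficient of $t^s$. Walks from $u'$ with two or more steps have order greater than $s$. So (2) gives

$$\gamma(e):=[t^s]\,W(u',v_e)=\mu_{u'}(0)\,\mu_{v_e}(0)\,[t^s]\,g(u',v_e).$$

Thus $\gamma(e)$ depends only on the type of $e$. For an edge this is immediate, since then $s=1$ and $\gamma(e)=1$.

*Case 1: only one bundle at $u$, say $\mathcal A$, contains a link of length $s$.* Then $\gamma$ is zero on $\mathcal B$. On $\mathcal A$ it equals the full sum $\sum_{e\text{ at }u}[t^s]w_e$. So each link of $\mathcal A'$ shares its bundle with all links of length $s$ at $u'$, and the links of $\mathcal A'$ have a common end. Since $\mathcal B$ contains no edge, Lemma 4 gives (R1). The value of $\gamma$ separates the types in $\mathcal A$ from those in $\mathcal B$, which gives (R2).

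*Case 2: both bundles at $u$ contain a link of length $s$.* Now $\gamma>0$ on all types, so every bundle at $u'$ contains a link of length $s$. The number of bundles at $u'$ is therefore $\sum_{e\text{ at }u'}[t^s]w_e/\gamma(e)$. This depends only on types, so it equals two. If the two bundles lead to different colors, $U$ is removable.

Otherwise, consider any node of $U$, which we again call $u$. Let its neighbors be $a,b$, with bundle weights $W_a,W_b$, both of order $s$. By (F2) with $y=u$,

$$\bar g:=\frac{\mu_ug(u,u)-1}{W_a+W_b}=\frac{W_a\,g(u,a)+W_b\,g(u,b)}{W_a+W_b}.$$

Since $K+1-s\ge r$, the series $\bar g\bmod t^r$ is constant on $U$. Subtract (F2) with $y=b$ from (F2) with $y=a$, and use (1) for $a$ and $b$. This yields

$$g(u,a)-\bar g=\frac{W_b\big(g(u,a)-g(u,b)\big)}{W_a+W_b}\equiv\frac{W_b\big(g(a,a)-g(a,b)\big)}{\mu_u(W_a+W_b)}\,(W_a-W_b)\pmod{t^r}.$$

The last fraction is a power series with positive constant term. Compare series modulo $t^r$ by the sign of the leading coefficient of their difference. The type of a strand then determines whether its own bundle is heavier than, lighter than, or equal in weight to the other bundle.

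If the two weights differ modulo $t^r$ at one node of $U$, that node has a strand, so they differ at every node of $U$. Each strand type is then assigned to the heavier or to the lighter bundle. Both bundles contain an edge if $s=1$, and neither does otherwise. Hence $U$ is removable. If the weights differ at no node, $U$ is balanced. ∎

**Lemma 6.** *If $G$ is necklace-free, every balanced class $U$ is removable.*

*Proof.* Modulo $t^r$, every bundle at $U$ has the same nonzero weight $\omega$, namely half the total weight at a node. The coefficient of $t$ shows that either all these bundles contain an edge or none does. So their strands also have the same total weight modulo $t^r$. Any nonempty sum of their strand weights is nonzero modulo $t^r$.

If some bundle has no strand, then none has, and all profiles are equal. If some bundle has exactly one strand, then every strand of that type is the only strand in its bundle, which gives (R1) and (R2).

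We may thus assume that every bundle at $U$ has at least two strands. No four or more of these bundles form a cycle in $G$, since they would contain a necklace. Recall that $G$ meets every color class.

Suppose $U^*\ne U$. A node of $U^*$ with $q$ bundles to $U$ has total weight $q\omega$ towards $U$, modulo $t^r$. So $q$ is constant on $U^*$. If $q\ge2$, the bundles between $U$ and $U^*$ in $G$ form a bipartite graph of minimum degree at least two. It contains a cycle of length at least four, which is impossible. Hence $q=1$. Each bundle then consists of all links from its $U^*$-end to $U$, so all profiles are equal.

Suppose $U^*=U$. The cycles of $X_S[U]$ in $G$ are triangles, so all its cycles are triangles by Lemma 2. Call the unrooted isomorphism class of $\hat P$ the *shape* of a strand $P$. If each node of $U$ meets $c$ strands of a given shape, the counts on the sides of a triangle satisfy

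$$c_1+c_2=c_2+c_3=c_3+c_1=c.$$

So all bundles contain the same multiset of shapes. Each has at most one strand that is not thin, since otherwise $G$ would contain a necklace with three corners.

Here edges and thin strands have the same type at both ends. If the remaining strand is absent, or also has the same type at both ends, all profiles are equal. Otherwise it has two types $\tau\ne\tau'$. These occur equally often in total, so by (T2) every node sees one of each. This gives (R1), and the two profiles share only thin strand types, as (R2) allows. ∎

**Lemma 7.** *If $X$ is outerplanar and $K\ge r$, some class in $S$ is removable.*

*Proof.* We use a standard fact. An outerplanar graph of minimum degree at least two has a node of degree two on a cycle, and it has two adjacent nodes of degree two if it is bipartite. Indeed, an end block is a cycle or has two inner faces that each meet only one chord. In the latter case, the nodes off the chord in one of these faces avoid the cut node.

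By Lemma 4, we may assume that $X_S$ has minimum degree at least two. Let $u$ be a node of degree two on a cycle of $X_S$, and let $U$ be its class. A bundle on a cycle of $X_S$ has at most one strand, since $X$ has no $K_{2,3}$ minor.

Call a strand an *ear* if its attachments are adjacent in $X$. An ear has length at most $r-1$ by (F3). The coefficient of $t$ in $g$ detects adjacency, so by (F1) being an ear depends only on the type.

The node $u$ has exactly two links that are not ears, and hence so does every node of $U$. Every bundle contains such a link. Thus each node of $U$ has two bundles, with one non-ear link in each, and every ear lies in the bundle of an edge. The types therefore determine the bundles, and $U$ is removable, unless both non-ear links are edges into one class $U^*$.

In that case, the edges of $X$ between $U$ and $U^*$ form a graph with degree two on $U$ and constant degree $q$ on $U^*$. If $q=1$, all profiles are equal, as in Lemma 6. Otherwise $q=2$: this is clear if $U^*=U$, and follows from the bipartite fact if not. Then every bundle at $U$ lies on a cycle and has at most one ear. This gives (R1) and (R2). ∎

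### A.5 Completing the Proof

The part of $X_S$ in $G$ is a nonempty series-parallel graph, so it has a node of degree at most two (Duffin, 1965). If $K\ge2r-2$, its class is removable by Lemmas 5 and 6. In the outerplanar case, Lemma 7 supplies a removable class.

Lemma 3 then gives a smaller tidy set. By induction, $\emptyset$ is tidy. Its pieces are the components of $X$, so (T3) is the required statement. ∎

## Appendix B: Proof of Theorem 3

**The bound $2r-3$.** Start from a 4-cycle $v_0v_1v_2v_3$. Form $G_1$ by adding a path of length $r-1$ parallel to each side. Form $G_2$ by adding two such paths parallel to each of $v_0v_1$ and $v_2v_3$.

Both graphs are series-parallel and have ring size $r$. The graph $G_1$ is outerplanar, whereas $G_2$ has a $K_{2,3}$ minor, so they are not isomorphic. The graph $G_2$ is also necklace-free. Indeed, the corners of a necklace would include three of the $v_i$, pairwise joined by four edge-disjoint paths, but $\{v_1v_2,v_3v_0\}$ is an edge cut.

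Color each node by its distance from the 4-cycle. This coloring is equitable on $G_1\sqcup G_2$, with equal frequencies in the two graphs. It remains to show that $g(x,x)\bmod t^{2r-2}$ depends only on the color of $x$.

Let $F$ and $F'$ be the adjacency matrices of the matchings $\{v_0v_1,v_2v_3\}$ and $\{v_1v_2,v_3v_0\}$. The Schur complement of $M$ onto the 4-cycle in $G_i$ is

$$\mu I-t(F+F')-wB_i,\qquad B_1=F+F',\quad B_2=2F.$$

Here $\mu$ and $w$ are the same in both graphs, and $w$ has order $r-1$. With $g_0=(\mu I-t(F+F'))^{-1}$, the inverse is $g_0+w\,g_0B_ig_0$ modulo $t^{2r-2}$.

The reflection of the 4-cycle that fixes $v_j$ commutes with $g_0$ and exchanges $F$ with $F'$. So $g_0Fg_0$ and $g_0F'g_0$ have the same constant diagonal. Across both graphs, the values $g(v_j,v_j)$ therefore agree modulo $t^{2r-2}$, and the values $g(v_j,v_{j+1})$ agree modulo $t^{r-1}$. For an inner node $x$ of an added path, the factor $\alpha_x\beta_x$ in (3) has order $r-1$. Equation (3) then gives the claim for $x$.

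**The bound $r-2$.** Compare two $r$-cycles sharing an edge with two $(r-1)$-cycles joined by an edge. For $r=6$, this is the familiar pair decalin and bicyclopentyl. The two graphs are outerplanar, non-isomorphic, and of ring size at most $r$.

Coloring each node by its distance from the nodes of degree three is equitable on their union, with equal frequencies. Neither graph has a cycle shorter than $r-1$. Return probabilities of length at most $r-2$ therefore equal those in the rooted universal cover, which depends only on the color of the root. Hence CR with $\mathrm{RWSE}_{\le r-2}$ does not distinguish the two graphs. ∎
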